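# Counter-Example Complexity of Quadratic Control Lyapunov Functions for Switched Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many counter-example states are needed to find a control Lyapunov function (CLF), or to rule one out. The known general bound is exponential in the number $m$ of template coefficients. We consider linear plants with $k$ modes and compact convex templates of quadratic functions, with Lyapunov derivatives normalized to have norm at most one. We show that $m\,2^{B}$ states suffice to find a CLF or to exclude all CLFs of margin above $\epsilon$, where $B=\min\{(1/\epsilon)^{O(k)},\,k^{O(1/\epsilon^2)}\}$. For small $\epsilon$ and worst-case templates, this is optimal up to the constants in the exponents of $B$, both for $9\le k\le 1/\epsilon$ and for $k\ge\epsilon^{-3}$.

We also show that every quadratic CLF can be enforced, with a loss of $\epsilon$ in margin, from a number of linear measurements that does not depend on the state dimension. This yields an algorithm that finds the best margin in the template to within $\epsilon$. The number of convex programs it solves depends only on $k$ and $\epsilon$.

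## I. Introduction

The aim of this article is to determine what makes counter-example guided inductive synthesis (CEGIS) of CLFs expensive. In the framework of Ravanbakhsh and Sankaranarayanan [1], [2], a learner proposes a function that decreases in *some* mode at each of finitely many witnesses. A verifier then accepts it or supplies another witness. The choice of mode makes the learner's constraints disjunctive, so Helly's theorem and cutting-plane arguments do not apply. The bound on the number of iterations in [2] is exponential in the number $m$ of coefficients. For the generic quadratic template in $n$ variables, $m=n(n+1)/2$.

In [1], witness states are relaxed to positive semidefinite matrices. This makes verification easy, but it loses CLFs. For a linear plant and a quadratic candidate, the relaxed test succeeds only if one fixed convex combination of the modes decreases the candidate everywhere.

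This suggests a question. If witnesses are kept as states, so that no CLF is lost, must the cost be exponential in the dimension? For linear plants and quadratic templates the answer is no. The exponential cost comes entirely from the number of modes $k$ and the normalized accuracy $\epsilon$. The contributions are as follows:

1. We extend the convex combination test to a certificate that is complete up to $\epsilon$. It involves only $(1/\epsilon)^{O(k)}$ linear functions of the state (Theorem 1).
2. We give an additive approximation scheme for the best margin. For box templates and for $\{I\preceq P\preceq\kappa I\}$, it runs in polynomial time when $k$ and $\epsilon$ are fixed (Theorem 2).
3. We give a learner that, with any exact verifier, needs a number of counter-examples linear in $m$ (Theorem 3).
4. Using purpose-built templates, we show that the doubly exponential dependence on $k$ and $\epsilon$ is necessary in two complementary ranges (Theorem 4).

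### A. Related Work

The closest results are those of [2] and [3]. The former proves termination by removing a ball of coefficients at each step, which gives the exponential bound above. The latter obtains polynomially many iterations by using a *demonstrator* that selects the input at each witness. Its failure excludes only the CLFs compatible with that demonstrator. We use no demonstrator, and failure concerns the whole template.

A stable convex combination of the modes is sufficient for quadratic stabilization [4]. It is also necessary for two modes [5], as follows from Yuan's lemma [6], but not for more. The exact condition is the nonconvex one studied in [7]. Yuan's lemma extends to more forms under rank assumptions [8]. For fixed $k$, a *given* candidate can be checked in polynomial time by methods for few quadratic constraints [9]. To our knowledge, no polynomial-time approximation scheme was known for the search over candidates.

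Several of our tools are borrowed. The role of the top eigenvalues of a pencil of quadratic forms appears in [10]. Theorem 1 can be seen as a quantitative relative of the convexity of the joint essential numerical range [11]. Gaussian rounding of matrices to vectors is standard (see [12]), as is reducing a covariance by conditioning or reweighting [13], [14]. Branching on a label for each counter-example appears in [15], and our depth bound follows the core-set arguments of [16]. One step combines the perceptron bound [17] with the experts construction of [18].

## II. Preliminaries

### A. Notations

For a symmetric matrix $M$, we write $M[x]=x^TMx$ and $\langle M,X\rangle=\operatorname{tr}(MX)$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The letters $C,c$ denote positive absolute constants, which may change between occurrences. Throughout, $k\ge2$ and $0<\epsilon\le1/2$.

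A *tuple* $F=(F_1,\dots,F_k)$ consists of symmetric $n\times n$ matrices with $\|F_q\|\le1$. For $\lambda$ in the probability simplex $\Delta\subset\mathbb R^k$, let $F_\lambda=\sum_q\lambda_qF_q$. Define
$$g(F)=\max_{|x|=1}\ \min_q F_q[x].$$

Let $\Lambda$ be the set of points of $\Delta$ whose coordinates are multiples of $1/\lceil k/\epsilon\rceil$. It contains the vertices and is an $\epsilon$-net of $\Delta$ in the $\ell_1$ norm. We set
$$J=|\Lambda|\le (C/\epsilon)^{k-1},\qquad r=\lceil C_0\epsilon^{-2}\ln k\rceil,\qquad R^2=1000\,rJ^2/\epsilon^2,$$
where the absolute constant $C_0$ is fixed in Lemma 1 of the Appendix. None of these numbers depends on $n$.

### B. System Model

The plant has modes $\dot x=A_qx$, for $q=1,\dots,k$ and $x\in\mathbb R^n$.

**Definition 1 (Template).** A template is a compact convex set $\mathcal C$ of positive definite matrices, of affine dimension $m\ge1$.

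For $P\in\mathcal C$, the derivative of $V(x)=P[x]$ in mode $q$ is $F_q(P)[x]$, where
$$F_q(P)=A_q^TP+PA_q.$$
We scale time so that $\|F_q(P)\|\le1$ on $\mathcal C$. All accuracies refer to this scale. Put
$$\rho(P)=g(F(P)),\qquad \rho^*=\min_{P\in\mathcal C}\rho(P).$$

The function $V$ is a CLF iff $\rho(P)<0$, and we call $-\rho(P)$ its *margin*. Such a CLF is non-zeno in the sense of [1], with $\phi_q=|x|^2$, because $\ddot V_q$ and $\dot\phi_q$ are quadratic forms.

### C. Problem Statement

**Definition 2 (Refutation).** A unit vector $x$ is an *$\epsilon$-witness* for $P$ if $F_q(P)[x]\ge-\epsilon$ for every $q$. An *$\epsilon$-refutation* is a finite set $S$ that contains an $\epsilon$-witness for each $P\in\mathcal C$.

Equivalently, the learner's formula
$$(\exists P\in\mathcal C)\ \bigwedge_{x\in S}\ \bigvee_q\ \dot V_q(x)<-\epsilon|x|^2$$
is infeasible. An *exact verifier* receives $P\in\mathcal C$. It accepts if $P$ is a CLF, and otherwise returns any $0$-witness for $P$.

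**Problem 1.** Find a CLF in $\mathcal C$ or an $\epsilon$-refutation, using few verifier calls and few states.

## III. Certificates for Switching Controllers

We first show how far the convex combination test is from being complete.

**Example 1.** Up to time scaling, let $P=I$ and $A_q=F_q/2$ for $q=1,2,3$, where
$$F_q[x]=\operatorname{Re}\big(e^{2\pi iq/3}(x_1+ix_2)^2\big)+\tfrac14(x_1^2+x_2^2)-\tfrac14\textstyle\sum_{j\ge3}x_j^2 .$$
Then $\min_qF_q[x]\le-|x|^2/4$, so $P$ is a CLF. No convex combination of the modes is stable, since its leading $2\times2$ block has positive trace. However, the mode can be chosen from $(x_1,x_2)$ alone.

Up to $\epsilon$, every plant with a quadratic CLF behaves in this way.

**Theorem 1.** For every tuple $F$ there is a subspace $W\subseteq\mathbb R^n$ with $\dim W\le rJ\le(C/\epsilon)^{k+1}$ and the following property. For each $w\in W$ there is $\lambda\in\Lambda$ such that
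$$F_\lambda[x]\le(g(F)+4\epsilon)|x|^2\qquad\text{for all }x\in\mathbb Rw+W^\perp .$$

All proofs are given in the Appendix. The subspace $W$ depends on the unknown CLF, so for synthesis we use a consequence that does not mention it.

**Definition 3 (Certificate).** A certificate is a family $G=(t_\lambda,S_\lambda)_{\lambda\in\Lambda}$ of real numbers and symmetric matrices. For unit $x$, let $G_\lambda(x)=t_\lambda+S_\lambda[x]$. Define
$$\operatorname{val}(G)=\max_{|x|=1}\min_{\lambda\in\Lambda} G_\lambda(x),\qquad \|G\|^2=\sum_\lambda\big(t_\lambda^2+\|S_\lambda\|_F^2\big).$$
The certificate *dominates* $F$ if $F_\lambda\preceq t_\lambda I+S_\lambda$ for all $\lambda\in\Lambda$.

If $G$ dominates $F$, then $g(F)\le\operatorname{val}(G)$. The converse holds with a norm bound that is independent of $n$.

**Corollary 1.** Every tuple $F$ is dominated by a certificate $G$ with $\|G\|\le R$ and $\operatorname{val}(G)\le g(F)+5\epsilon$.

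### A. Implementation

Suppose $\rho(P)<-4\epsilon$, and apply Theorem 1 to $F(P)$. Every $h$ time units, the controller measures the projection $w$ of the state onto $W$ and looks up $\lambda$. It then runs each mode $q$ for time $\lambda_qh$.

Over one period, $V$ changes by at most $h(\rho(P)+4\epsilon)|x|^2+O(h^2)|x|^2$. For small $h$, the closed loop is therefore exponentially stable, with dwell time at least $h/\lceil k/\epsilon\rceil$. It uses at most $(C/\epsilon)^{k+1}$ scalar measurements and no observer, however large $n$ is.

## IV. Discovering Control Lyapunov Functions

### A. An Approximation Scheme

We run CEGIS on certificates, with a learner that prefers small norms. Let $\mathcal G$ be the set of certificates that dominate $F(P)$ for some $P\in\mathcal C$. It is closed and convex. Put $\alpha=\epsilon/R^2$. For a nonempty list $L$ of pairs $(x,\lambda)$, define the convex function
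$$f_L(G)=\alpha\|G\|^2+\max_{(x,\lambda)\in L}G_\lambda(x).$$

Fix a threshold $\gamma\in[-1,3/2]$ and a unit vector $x_0$. Start from the $J$ lists $\{(x_0,\lambda)\}$, and process each list $L$ as follows.

1. Minimize $f_L$ over $\mathcal G$ to accuracy $\alpha\epsilon^2/16$, obtaining $G$ and a corresponding $P$. Discard $L$ if $f_L(G)>\gamma+7\epsilon$.
2. Either establish $\operatorname{val}(G)\le\gamma+10\epsilon$ and return $P$, or find a unit $x$ with $\min_\lambda G_\lambda(x)\ge\gamma+9\epsilon$.
3. In the latter case, process the $J$ lists $L\cup\{(x,\lambda)\}$, for $\lambda\in\Lambda$.

The depth of this search does not depend on $n$ or $m$. Scanning over $\gamma$ gives the following result.

**Theorem 2.** A deterministic algorithm finds $P\in\mathcal C$ and a number $\hat\rho$ such that
$$\rho(P)\le\hat\rho\le\rho^*+\epsilon .$$
It solves at most $N=2^{(C/\epsilon)^{2k+6}}$ convex programs of the form in Step 1. Its remaining work is $N\cdot\operatorname{poly}(n)$ operations.

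If $\mathcal C$ is given by a box of coefficients, or is $\{I\preceq P\preceq\kappa I\}$, then Step 1 is a strictly feasible semidefinite program with a bounded optimizer. It is needed only to additive accuracy. For rational data, the total time is then a function of $k$ and $\epsilon$ times a fixed polynomial in the input length.

### B. The Number of Counter-Examples

The programs above contain matrix inequalities, which constrain all states at once. Problem 1 asks for a refutation made of individual states.

**Theorem 3.** There is a learner that solves Problem 1, with any exact verifier, using at most $m\,2^{B}$ verifier calls and at most $m\,2^B$ states, where
$$B=\min\big\{(C/\epsilon)^{2k+8},\ k^{C/\epsilon^2}\big\}.$$

In particular, a theorem of Helly type holds for this nonconvex problem. *If the learner's formula is feasible for every set of at most $m\,2^B$ unit vectors, then the template contains a CLF.*

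The learner differs from that of [1], [2] in two ways. It submits averages of surviving candidates, and it stores linear combinations of the states it receives. The key point is that the span of a bounded number of counter-examples to such averages contains an approximate witness for a typical survivor. Theorem 3 bounds calls and states only. This learner enumerates a net of the template, so it is not fast.

## V. Lower Bounds

The doubly exponential factor in Theorem 3 cannot be avoided, however the witnesses are chosen.

**Theorem 4.** There are absolute constants $c,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, and suppose that either

- (a) $9\le k\le1/\epsilon$ and $b=(1/\epsilon)^{ck}$, or
- (b) $k\ge\epsilon^{-3}$ and $b=k^{c/\epsilon^2}$.

Then there are a plant with $k$ modes and a template with coefficients in $[-1,1]^m$, where $m\ge b$ and $n\le5m+4$, such that the template contains no CLF and every $\epsilon$-refutation has at least $e^{0.08m}$ states.

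The construction uses a few modes to force every witness to select one of many independent tests. It also shows that the running time in Theorem 2 has the right form. Recall that the exponential time hypothesis (ETH) implies that 3-SAT cannot be decided in time $2^{o(N)}$, where $N$ counts variables and clauses [19].

**Corollary 2.** Assume ETH and fix $k\ge9$. For box templates, no algorithm distinguishes $\rho^*\ge0$ from $\rho^*<-\epsilon$ in time $2^{o(\epsilon^{-(k-8)/4})}$ times a polynomial in the input length.

## VI. Conclusion

For linear plants and quadratic templates, with the number of modes and the accuracy fixed, the disjunction in the CLF condition has no exponential cost in the dimension. Linearly many counter-examples suffice, and a bounded number of convex programs finds a nearly optimal margin.

The constants are large, and we make no claim about practical performance. The lower bounds use special templates and at least nine modes. Sharp bounds for the generic quadratic template and for fewer modes remain open, as does the case of polynomial dynamics.

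## References

[1] H. Ravanbakhsh and S. Sankaranarayanan. Counter-example guided synthesis of control Lyapunov functions for switched systems. *IEEE CDC*, 2015. arXiv:1509.03688.

[2] H. Ravanbakhsh and S. Sankaranarayanan. Counterexample guided synthesis of switched controllers for reach-while-stay properties. arXiv:1505.01180.

[3] H. Ravanbakhsh and S. Sankaranarayanan. Learning control Lyapunov functions from counterexamples and demonstrations. *Autonomous Robots*, 2019.

[4] M. Wicks, P. Peleties, and R. DeCarlo. Switched controller synthesis for the quadratic stabilisation of a pair of unstable linear systems. *European J. Control*, 1998.

[5] E. Feron. Quadratic stabilizability of switched systems via state and output feedback. MIT technical report, 1996.

[6] Y. Yuan. On a subproblem of trust region algorithms for constrained optimization. *Math. Programming*, 1990.

[7] E. Skafidas, R. Evans, A. Savkin, and I. Petersen. Stability results for switched controller systems. *Automatica*, 1999.

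[8] G. Haeser. An extension of Yuan's lemma and its applications in optimization. arXiv:1704.01109.

[9] A. Barvinok. Feasibility testing for systems of real quadratic equations. *Discrete Comput. Geom.*, 1993.

[10] A. Agrachev and A. Lerario. Systems of quadratic inequalities. arXiv:1012.5731.

[11] C.-K. Li and Y.-T. Poon. The joint essential numerical range of operators: convexity and related results. *Studia Math.*, 2009.

[12] A. Barvinok. Convexity of the image of a quadratic map via the relative entropy distance. arXiv:1305.0243.

[13] B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.

[14] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probab. Theory Related Fields*, 2020.

[15] G. Berger and S. Sankaranarayanan. Learning fixed-complexity polyhedral Lyapunov functions from counterexamples. arXiv:2204.06693.

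[16] M. Bădoiu, S. Har-Peled, and P. Indyk. Approximate clustering via core-sets. *STOC*, 2002.

[17] A. Novikoff. On convergence proofs on perceptrons. *Symp. Mathematical Theory of Automata*, 1962.

[18] S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

[19] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.

[20] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.

## Appendix: Proofs

We begin with a class of matrix witnesses that can be replaced by states.

**Lemma 1.** Let $F$ be a tuple. Let $X=vv^T+Z$ have trace one, with $0\preceq Z\preceq I/r$. If $C_0$ is large enough, then $g(F)\ge\min_q\langle F_q,X\rangle-\epsilon$.

*Proof.* Let $x=v+Z^{1/2}\xi$, where $\xi$ is a standard Gaussian vector. For symmetric $M$ with $\|M\|\le1$, put $N=Z^{1/2}MZ^{1/2}$. Then
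$$M[x]-\langle M,X\rangle=2\langle Z^{1/2}Mv,\xi\rangle+(N[\xi]-\operatorname{tr}N).$$
The first term is Gaussian with variance at most $4/r$. For the second, the Hanson–Wright inequality [20] gives
$$\Pr\big(|N[\xi]-\operatorname{tr}N|>t\big)\le2\exp\big(-c\min\{t^2/\|N\|_F^2,\ t/\|N\|\}\big).$$
Here $\|N\|\le1/r$ and $\|N\|_F^2\le\|Z\|\operatorname{tr}Z\le1/r$. So $|M[x]-\langle M,X\rangle|>\epsilon/2$ has probability at most $4e^{-cr\epsilon^2}$.

For large $C_0$, some $x$ avoids this event for all of $M=I,F_1,\dots,F_k$. Normalizing this $x$ changes each $F_q[x]$ by at most $\big||x|^2-1\big|\le\epsilon/2$. ∎

### Proof of Theorem 1

If $n\le r$, take $W=\mathbb R^n$ and let $\lambda$ be the vertex of the best mode at $w$. Assume now that $n>r$.

For each $\lambda\in\Lambda$, take orthonormal eigenvectors for the $r$ largest eigenvalues of $F_\lambda$. Let $W$ be the span of all these vectors. Define
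$$\mathcal Z=\{Z:0\preceq Z\preceq I/r,\ \operatorname{tr}Z=1\},\qquad h(\lambda)=\max_{Z\in\mathcal Z}\langle F_\lambda,Z\rangle .$$
Then $h(\lambda)$ is the mean of the $r$ largest eigenvalues of $F_\lambda$. Hence $F_\lambda[y]\le h(\lambda)$ for $\lambda\in\Lambda$ and unit $y\in W^\perp$. Both sides are 1-Lipschitz in $\lambda$, so
$$F_\lambda[y]\le h(\lambda)+2\epsilon\qquad(\lambda\in\Delta,\ y\in W^\perp,\ |y|=1).$$

Let $Y\succeq0$ have trace one and range in $W^\perp$. By the minimax theorem,
$$\max_{Z\in\mathcal Z}\min_q\langle F_q,Z-Y\rangle=\min_{\lambda\in\Delta}\big(h(\lambda)-\langle F_\lambda,Y\rangle\big)\ge-2\epsilon. \tag{1}$$

Fix $w\in W$. Let $X\succeq0$ have trace one and range in $\mathbb Rw+W^\perp$. Put $v=Xw/\sqrt{X[w]}$ if $X[w]>0$, and $v=0$ otherwise. The matrix $Y=X-vv^T$ is positive semidefinite and annihilates $w$, so its range lies in $W^\perp$.

By (1), rescaled by $\operatorname{tr}Y$, there is $Z\in\mathcal Z$ such that $X'=vv^T+(\operatorname{tr}Y)Z$ satisfies $\langle F_q,X'\rangle\ge\langle F_q,X\rangle-2\epsilon$ for all $q$. Lemma 1 applies to $X'$, and so
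$$\min_q\langle F_q,X\rangle\le g(F)+3\epsilon .$$

These matrices $X$ form a compact convex set. A second use of the minimax theorem gives one $\lambda\in\Delta$ with $\langle F_\lambda,X\rangle\le g(F)+3\epsilon$ for all of them. Moving $\lambda$ to $\Lambda$ costs at most $\epsilon$. ∎

### Proof of Corollary 1

Let $\Pi$ be the orthogonal projection onto $W$. Call $\lambda\in\Lambda$ *usable* if $F_\lambda[y]\le(g(F)+4\epsilon)|y|^2$ on $W^\perp$. For every other $\lambda$, put $(t_\lambda,S_\lambda)=(1,0)$.

For usable $\lambda$, put $t_\lambda=g(F)+5\epsilon$ and $N=F_\lambda-t_\lambda I$. Then $\|N\|\le5$, and $N[y]\le-\epsilon|y|^2$ on $W^\perp$. Define the Schur complement
$$S_\lambda[x]=\max_{y\in W^\perp}N[\Pi x+y].$$
This is a quadratic form in $w=\Pi x$, and $N\preceq S_\lambda$. Hence $G$ dominates $F$. Moreover,
$$-5|w|^2\le S_\lambda[x]\le5|w|^2+\max_{s\ge0}(10|w|s-\epsilon s^2)\le(30/\epsilon)|w|^2 .$$
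Since $S_\lambda$ has rank at most $rJ$, we get $\|G\|^2\le J(16+900\,rJ/\epsilon^2)\le R^2$.

Given a unit $x$, take the $\lambda$ that Theorem 1 assigns to $w=\Pi x$. It is usable, and $S_\lambda[x]\le0$. Thus $G_\lambda(x)\le g(F)+5\epsilon$. ∎

In the next two proofs, $e(\lambda,x)$ denotes the certificate with $(1,xx^T)$ in position $\lambda$ and zeros elsewhere. For unit $x$, we have $\langle G,e(\lambda,x)\rangle=G_\lambda(x)$ and $\|e(\lambda,x)\|^2=2$.

### Proof of Theorem 2

Let $G^L$ be the minimizer of $f_L$ on $\mathcal G$, with value $f_L^*$. Domination gives $G_\lambda(x)\ge-1$, so $f_L^*\ge-1$. Strong convexity gives
$$f_L(G)\ge f_L^*+\alpha\|G-G^L\|^2\qquad(G\in\mathcal G). \tag{2}$$

*Step 2 can be carried out.* If $L$ is not discarded, then $f_L(G)\le5$, so $\|G\|^2\le6R^2/\epsilon$. Let $U$ be spanned by the eigenvectors of all the $S_\lambda$ whose eigenvalues exceed $\epsilon/8$ in modulus. Then $\dim U\le384R^2/\epsilon^3$. Obtain $U'$ by adding one direction to $U$, unless $U=\mathbb R^n$.

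Every unit $x$ has the same projection onto $U$ as some unit $x'\in U'$. For this pair, $|S_\lambda[x]-S_\lambda[x']|\le\epsilon/4$ for every $\lambda$. Maximize $\min_\lambda G_\lambda$ over a net of the unit sphere of $U'$ with mesh $\epsilon/(8+8\|G\|)$. This finds $\operatorname{val}(G)$ to within $\epsilon/2$, together with a point attaining the estimate. That decides Step 2, with $\epsilon/2$ to spare for numerical error.

*The depth is bounded.* Suppose that $L$ produces $G$ and $x$, and that $L'=L\cup\{(x,\lambda)\}$ is not discarded. Then
$$G^{L'}_\lambda(x)\le\gamma+7\epsilon\qquad\text{and}\qquad G_\lambda(x)\ge\gamma+9\epsilon,$$
so $\|G^{L'}-G\|\ge\sqrt2\,\epsilon$. By (2), $\|G-G^L\|\le\epsilon/4$. Hence $\|G^{L'}-G^L\|\ge\epsilon$, and
$$f_{L'}^*\ge f_L(G^{L'})\ge f_L^*+\alpha\epsilon^2 .$$
Lists that are not discarded have $f_L^*\in[-1,5]$. The depth is therefore at most $2+6R^2/\epsilon^3$.

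*The search is correct.* Any returned $P$ has $\rho(P)\le\operatorname{val}(G)\le\gamma+10\epsilon$.

Conversely, suppose $\rho^*\le\gamma$. Let $G^\circ$ be the certificate of Corollary 1 for an optimal $P$. Call a list *good* if $G^\circ_\lambda(x)\le\gamma+5\epsilon$ for all its pairs. A good list has $f_L^*\le\gamma+6\epsilon$, so it is not discarded. Since $\operatorname{val}(G^\circ)\le\gamma+5\epsilon$, some initial list is good, and each good list that branches has a good child. The depth is finite, so the search returns a candidate.

Now try $\gamma=-1,-1+\epsilon,\dots$ until a candidate is returned, and put $\hat\rho=\gamma+10\epsilon$. Then $\rho(P)\le\hat\rho\le\rho^*+11\epsilon$. Since $R^2/\epsilon^3\le(C/\epsilon)^{2k+5}$, the total numbers of lists and net points are at most $2^{(C/\epsilon)^{2k+6}}$. Replacing $\epsilon$ by $\epsilon/11$ completes the proof. ∎

### Proof of Theorem 3

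The tuples $F(P)$ lie in an affine space of dimension at most $m$. They form a set of diameter at most 2 in the norm $\max_q\|F_q\|$. By a volume comparison, there is a set of at most $(5/\epsilon)^m$ candidates whose tuples form an $\epsilon$-net. Initially all these candidates are *alive*. The learner works in rounds, with a depth $T$ chosen below.

**One round.** Build a tree whose nodes are nonempty sets of alive candidates. The root contains all of them. At a node of depth less than $T$, submit the average of its candidates, which lies in $\mathcal C$. Stop if the verifier accepts.

Otherwise the verifier returns a state $x$. Partition $[-1,1]^k$ into at most $(3/\epsilon)^k$ cubes of side at most $\epsilon$. Split the node according to the cube that contains $(F_q(P)[x])_q$.

For each leaf, let $U$ be the span of the states $x_1,\dots,x_T$ returned on the path to it. Store an $\epsilon$-net of the unit sphere of $U$, with at most $(3/\epsilon)^T$ points.

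**Claim.** Let $T=\lceil(C_1/\epsilon)^{2k+7}\rceil$ for a large absolute constant $C_1$, or let $T=\lceil8ke^{4r}/\epsilon^2\rceil$. Then at least half of the alive candidates $P$ satisfy $g(F(P)|_U)\ge-9\epsilon$, where $U$ is the span for the leaf containing $P$.

Given the claim, each such $P$ has a stored $11\epsilon$-witness, and we remove it. After at most $1+m\log_2(5/\epsilon)$ rounds, no candidate is alive. The stored states then form a $12\epsilon$-refutation. Each round uses at most $(3/\epsilon)^{(k+1)T}$ calls and states. Taking the smaller value of $T$ and rescaling $\epsilon$ gives the theorem.

To prove the claim, fix the completed tree and choose an alive $P$ uniformly at random. Write $F=F(P)$. Let $\mathcal F_t$ be the $\sigma$-field generated by its node at depth $t$. The state $x_t$ is $\mathcal F_{t-1}$-measurable. Define vectors in $\mathbb R^k$ by
$$v_t=\mathbb E\big[(F_q[x_t])_q\mid\mathcal F_t\big],\qquad d_t=v_t-\mathbb E[v_t\mid\mathcal F_{t-1}].$$
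The $d_t$ are martingale differences with entries in $[-2,2]$.

The map $P\mapsto F(P)$ is linear, and $x_t$ is a $0$-witness for the average of the node. Hence $\mathbb E[v_t\mid\mathcal F_{t-1}]\ge0$ entrywise. The splitting rule gives $|F_q[x_t]-v_{t,q}|\le\epsilon$. Therefore
$$F_q[x_t]\ge d_{t,q}-\epsilon\qquad\text{for all }q,t. \tag{3}$$

**First value of $T$.** Let $M_0=\lfloor4R^2/\epsilon^2\rfloor\le(C/\epsilon)^{2k+4}$. Consider the strings $s\in(\Lambda\cup\{*\})^T$ with at most $M_0$ entries in $\Lambda$. There are at most $(TJ+1)^{M_0}$ of them.

Each string defines a sequence $\lambda_t$ as follows. Start with the certificate $H=0$. At time $t$, let $\lambda_t$ minimize $H_\lambda(x_t)$, with a fixed rule for ties. Then, if $s_t\ne*$, add $e(\lambda_t,x_t)-e(s_t,x_t)$ to $H$.

For a fixed string, $\lambda_t$ is $\mathcal F_{t-1}$-measurable. Azuma's inequality gives
$$\Pr\Big(\sum_t\langle\lambda_t,d_t\rangle\le-\epsilon T\Big)\le e^{-\epsilon^2T/8}.$$
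For large $C_1$, we have $(TJ+1)^{M_0}e^{-\epsilon^2T/8}\le1/2$ and $2M_0\le\epsilon T$. By (3), with probability at least $1/2$,
$$\sum_tF_{\lambda_t}[x_t]\ge-2\epsilon T\qquad\text{for every string.} \tag{4}$$

Fix a $P$ that satisfies (4), and put $g_U=g(F|_U)$. Take the certificate $G$ of Corollary 1 for $F|_U$, and extend its matrices by zero on $U^\perp$. Construct a string step by step. If $G_{\lambda_t}(x_t)>\min_\lambda G_\lambda(x_t)+\epsilon$, let $s_t$ be a minimizing $\lambda$. Otherwise let $s_t=*$.

Each update increases $\langle G,H\rangle$ by more than $\epsilon$. It increases $\|H\|^2$ by at most 4, because $H_{\lambda_t}(x_t)\le H_{s_t}(x_t)$. After $M$ updates we thus have $M\epsilon\le2R\sqrt M$, so $M\le M_0$. Hence (4) applies to this string.

When $s_t=*$, we have $F_{\lambda_t}[x_t]\le G_{\lambda_t}(x_t)\le g_U+6\epsilon$. At the other times, $F_{\lambda_t}[x_t]\le1\le g_U+2$. Thus
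$$-2\epsilon T\le T(g_U+6\epsilon)+2M_0,$$
which gives $g_U\ge-9\epsilon$.

**Second value of $T$.** Let $\Phi(x)=\bigoplus_{j\ge0}(r^j/j!)^{1/2}x^{\otimes j}$, so that $\langle\Phi(w),\Phi(x)\rangle=e^{r\langle w,x\rangle}$. Put $D_q=\sum_td_{t,q}\Phi(x_t)$. Martingale differences are orthogonal, so $\mathbb E\sum_q\|D_q\|^2\le4kTe^r$. With probability at least $1/2$, therefore, $\|D_q\|^2\le8kTe^r$ for all $q$. Fix such a $P$.

Let $w$ maximize the function
$$\ln\sum_te^{r\langle w,x_t\rangle}-\tfrac r2|w|^2,$$
which tends to $-\infty$ at infinity. Let $\pi_t$ be the probability weights proportional to $e^{r\langle w,x_t\rangle}$. The first-order condition gives $w=\sum_t\pi_tx_t$, so $w\in U$ and $|w|\le1$. The Hessian is $r^2Z-rI$, where
$$Z=\sum_t\pi_tx_tx_t^T-ww^T\succeq0.$$
The second-order condition gives $Z\preceq I/r$. Furthermore,
$$\Big|\sum_t\pi_td_{t,q}\Big|=\frac{|\langle\Phi(w),D_q\rangle|}{\sum_te^{r\langle w,x_t\rangle}}\le e^{2r}\sqrt{8k/T}\le\epsilon .$$
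By (3), $\langle F_q,ww^T+Z\rangle\ge-2\epsilon$ for all $q$. Lemma 1, applied inside $U$, gives $g(F|_U)\ge-3\epsilon$. ∎

### Proof of Theorem 4

We first describe the selection mechanism. Its ingredients are the following.

- A finite set $\Theta$ of unit vectors in $\mathbb R^D$, and a number $\beta\ge1$, such that $|v|\le\beta\max_{\theta\in\Theta}\langle\theta,v\rangle$ for all $v$.
- Unit vectors $s_1,\dots,s_N\in\mathbb R^D$ at mutual distance at least $\eta$, where $\eta^2=2\cdot10^6\beta\epsilon\le1$.
- Symmetric matrices $H_1(\sigma),\dots,H_N(\sigma)$, linear in $\sigma\in[-1,1]^m$ and of norm at most 1. Each is declared to be of type I or type II.

**Lemma 2.** There are a plant with $|\Theta|+5$ modes and a template $\{P(\sigma):\sigma\in[-1,1]^m\}$, affine in $\sigma$, with these properties.

1. Suppose that for some $i$ and some unit $e$, either $i$ has type I and $|H_i(\sigma)[e]|\le1/2$, or $i$ has type II and $H_i(\sigma)[e]\ge1/2$. Then $P(\sigma)$ has a $0$-witness.
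2. Suppose $x$ is an $\epsilon$-witness for $P(\sigma)$. Then there are an index $i$ and a unit $e$, *depending only on $x$*, such that either $i$ has type I and $|H_i(\sigma)[e]|\le0.6$, or $i$ has type II and $H_i(\sigma)[e]\ge0.4$.

*Proof.* Let $\delta=200\epsilon$, so that $\eta^2=10^4\beta\delta$ and $\delta\le10^{-4}$. Let $H=\operatorname{diag}(H_1,\dots,H_N)$. The state is $x=(a,u,w,w')$, where $a\in\mathbb R$ and $u\in\mathbb R^D$. Both $w=(w_1,\dots,w_N)$ and $w'$ have the block structure of $H$. Define
$$P(\sigma)=I+\delta E,\qquad Ex=(0,0,H(\sigma)w',H(\sigma)w).$$

The *selecting* matrices are the symmetric matrices $B$ of the forms
$$a^2-\tfrac13|x|^2,\qquad |u|^2-\tfrac13|x|^2,\qquad |w|^2-\tfrac13|x|^2,$$
$$a\langle\theta,u\rangle-\sum_i|w_i|^2\langle\theta,s_i\rangle\qquad(\theta\in\Theta).$$
All have norm at most 1. The two *testing* matrices are $\pm K+\delta Q_\pm$, where $Kx=(0,0,-w',w)$ and
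$$Q_+[x]=\tfrac12\sum_{\text{type I}}|w_i|^2-\tfrac12\sum_{\text{type II}}|w_i|^2,\qquad Q_-[x]=\tfrac12\sum_{\text{type I}}|w_i|^2+\sum_{\text{type II}}|w_i|^2 .$$
The modes $A_q$ are the selecting and testing matrices divided by 4. Then $\|F_q(P)\|\le1$. For the two kinds of mode, $2F_q(P)[x]$ equals, respectively,
$$B[x]+\delta\langle Ex,Bx\rangle,\qquad \delta\big(\pm(H[w]-H[w'])+Q_\pm[x]\big)+\delta^2\langle Ex,Q_\pm x\rangle. \tag{5}$$

For property 1, take $(a,u,w_i)=(1,s_i,e)/\sqrt3$ and set all other components to zero. The terms of (5) that contain $E$ vanish because $w'=0$. Every $B[x]$ is zero, and the hypothesis makes both testing expressions nonnegative.

For property 2, all expressions in (5) are at least $-\delta/100$, so every $B[x]\ge-2\delta$. Hence $a^2$, $|u|^2$ and $|w|^2$ lie in $[\frac13-2\delta,\frac13+4\delta]$, and $|w'|^2\le6\delta$. The forms indexed by $\Theta$ give
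$$\Big|\sum_i|w_i|^2s_i-au\Big|\le2\beta\delta.$$
With $p_i=|w_i|^2/|w|^2$, it follows that $|\sum_ip_is_i|\ge1-24\beta\delta$. Therefore
$$\eta^2\big(1-\max_ip_i\big)\le\sum_{i,j}p_ip_j|s_i-s_j|^2=2-2\Big|\sum_ip_is_i\Big|^2\le96\beta\delta .$$
So a unique index $i$ has $p_i\ge0.99$. Put $e=w_i/|w_i|$.

The testing modes give $\pm H[w]+Q_\pm[x]\ge-0.01-7\delta\ge-0.011$. Divide by $|w|^2\ge0.333$. The blocks other than $i$ then contribute at most $0.02$. If $q_\pm$ is the coefficient of $|w_i|^2$ in $Q_\pm$, we obtain $\pm H_i[e]+q_\pm\ge-0.06$. This gives the stated bounds. ∎

Now take $m=N-1$. For $i\le m$, let $H_i(\sigma)=\sigma_i$, of type I. Let the last block have type II and equal
$$H_N(\sigma)=\frac1{\sqrt m}\begin{pmatrix}0&\sigma^T\\ \sigma&0\end{pmatrix}.$$
If some $|\sigma_i|\le1/2$, property 1 gives a witness. Otherwise the largest eigenvalue of $H_N$ is $|\sigma|/\sqrt m>1/2$, and property 1 applies again. So the template contains no CLF.

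Fix a unit $x$, and choose $\sigma$ uniformly from $\{\pm1\}^m$. By property 2, $x$ can be an $\epsilon$-witness only if $H_N(\sigma)[e]\ge0.4$ for a fixed unit vector $e=(e_0,e')$. We have
$$H_N(\sigma)[e]=2e_0\langle\sigma,e'\rangle/\sqrt m,\qquad 4e_0^2|e'|^2\le1.$$
By Hoeffding's inequality, this event has probability at most $e^{-0.08m}$. Hence every $\epsilon$-refutation has at least $e^{0.08m}$ states.

It remains to choose $\Theta$. By a volume comparison, the unit ball of $\mathbb R^{D-1}$ contains at least $\eta^{-(D-1)}$ points at mutual distance at least $\eta$. Lifting them to a hemisphere does not decrease distances, so we may take $N\ge\eta^{-(D-1)}$. If $|\Theta|+5<k$, we repeat modes.

*Case (a).* Let $D=\lfloor(k-5)/2\rfloor$, so that $D-1\ge k/10$. Let $\Theta$ consist of the signed coordinate vectors, with $\beta=\sqrt D\le\epsilon^{-1/2}$. For small $\epsilon$ we have $\eta\le\epsilon^{1/8}\le1/2$, and so $N\ge\epsilon^{-k/80}$.

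*Case (b).* Let $\ell=\lfloor(1.6\cdot10^7\epsilon)^{-2}\rfloor$ and $d=\lfloor\log_5((k-5)/\ell)\rfloor$. Since $\ell\le k^{2/3}$, we have $d\ge c\ln k$. Write $\mathbb R^D=(\mathbb R^d)^\ell$. Let $\Theta$ be the union of $\frac12$-nets of the unit spheres of the $\ell$ factors, each with at most $5^d$ points. Then $\beta=2\sqrt\ell$ is valid and $\eta\le1/2$. Thus $N\ge2^{d\ell-1}\ge k^{c/\epsilon^2}$.

In both cases $m\ge b$ after decreasing $c$. Also $m\ge2^{D-1}-1\ge D-1$, so $n=4m+D+3\le5m+4$. ∎

### Proof of Corollary 2

Take a 3-CNF formula with $m$ variables and with $N$ variables and clauses in total. Give variable $i$ the type I block $\sigma_i$. Give each clause the scalar type II block $-(l_1+l_2+l_3)/3$, where $l_j=\pm\sigma_i$ are the values of its literals.

Use $D$ and $\Theta$ from case (a). Inverse stereographic projection of a grid in $[0,1]^{D-1}$ gives $N$ rational unit vectors at mutual distance $\Omega(N^{-1/(D-1)})$. So Lemma 2 applies with a rational $\epsilon$ of order $N^{-2/(D-1)}$, and the instance is built in polynomial time.

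A satisfying assignment $\sigma\in\{\pm1\}^m$ has $|\sigma_i|=1$, and all its clause blocks are at most $1/3$. By property 2, $\rho(P(\sigma))<-\epsilon$.

If the formula is unsatisfiable, consider any $\sigma\in[-1,1]^m$. Either some $|\sigma_i|\le1/2$, or a clause violated by the signs of $\sigma$ has a block larger than $1/2$. By property 1, $\rho^*\ge0$.

Finally, $(k-8)/4\le(D-1)/2$, so $\epsilon^{-(k-8)/4}=O(N)$. An algorithm with the stated running time would therefore decide 3-SAT in time $2^{o(N)}$. ∎
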